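# AN INERTIAL EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITIES WITH UNKNOWN PSEUDOCONVEX LYAPUNOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat variational inequalities in real Hilbert spaces whose operator is Lipschitz on bounded sets. In place of pseudo-monotonicity, we assume that solutions exist and that each one minimizes a smooth, coercive, strictly pseudoconvex Lyapunov function, which the algorithm does not know. A self-damped and restarted version of the inertial Tseng method of Luo and Tan then converges in finite dimension. In infinite dimension it converges weakly, provided that one of these functions is strongly pseudoconvex on bounded sets and two conditions on weak limits hold. Under the same two conditions, the unmodified method converges weakly if the Lyapunov functions are convex with condition number $K$ and the parameters satisfy an explicit inequality, which is sharp when there is no inertia. Pseudo-monotone, sequentially weakly continuous operators fall under the case $K=1$.

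*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C33.

*Key words and phrases.* Variational inequality, Tseng's extragradient method, inertial algorithm, Lyapunov function, pseudoconvexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem (VIP) asks for $p\in C$ with
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
We write $\Omega$ for its solution set, $N_C$ for the normal cone of $C$, and $Ty=Ay+N_C(y)$ for $y\in C$. Thus $p\in\Omega$ means $0\in Tp$.

For monotone Lipschitz operators, (1.1) can be solved by the extragradient method of Korpelevich [1], or by Tseng's variant [2], which saves one projection. Thong and Hieu [3] studied the latter with an Armijo-like rule. Luo and Tan [4] added inertia and obtained the following scheme.

**Algorithm 1** (Algorithm 2 of [4])

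**Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$, $\alpha\in[0,1)$, $\{\alpha_n\}\subset[0,\alpha]$ and $x_0,x_1\in H$.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Take the largest $\lambda_n\in\{\gamma l^j:j\ge0\}$ for which $y_n=P_C(w_n-\lambda_nAw_n)$ satisfies $\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

**Step 3.** Stop if $w_n=y_n$. Otherwise put $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$ and repeat.

Theorem 3.5 of [4] asserts weak convergence when $A$ is Lipschitz and pseudo-monotone on $H$, $\Omega\neq\emptyset$, $\mu\le1/3$, $\alpha\le\sqrt5-2$ and $\{\alpha_n\}$ is nondecreasing. Its proof also uses sequential weak continuity of $A$ (see [4, Lemma 3.4]). In infinite dimension this does not follow from Lipschitz continuity, so we count it among the hypotheses, as is done in [5, 6]. Wider parameter ranges for inertial schemes are given in [7, 8].

Pseudo-monotonicity enters these results mainly through the Minty inequality
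$$\langle u,y-p\rangle\ge0,\quad\forall y\in C,\ u\in Ty.\tag{1.2}$$
The usual extensions keep this inequality. It is assumed directly in [9], and for at least one $p$ in the quasimonotone theory [10, 11]. The weak Minty condition replaces its right side by $-\rho\|u\|^2$ [12, 13]. For an $L$-Lipschitz operator, the widest range known to us is $\rho<1/L$ [14]. All these conditions refer to the inner product in which the algorithm works.

Inequality (1.2) says that $\|x-p\|^2$ does not increase along $\dot x\in-Tx$. We replace the squared distance by an unknown function $V$ with convex sublevel sets:
$$\langle u,\nabla V(y)\rangle\ge0,\quad\forall y\in C,\ u\in Ty.\tag{1.3}$$
Conditions of this form go back to the pseudogradient methods of Polyak and Tsypkin [15], where convergence to a solution comes from strict inequality. Here equality may hold everywhere, and the continuous trajectories may all be periodic. Convergence then has to come from the discretization. For the implicit Euler method, the decrease of convex Lyapunov functions is classical. For quadratic $V$, $C=H$ and a small fixed step, Tseng's method is handled by a change of inner product. We deal with an explicit method and a general $V$ whose constants are unknown.

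Assume that $A$ is Lipschitz on bounded sets, that $\Omega\ne\emptyset$, and that every solution minimizes a Lyapunov function in the sense of Definition 2.1. In infinite dimension, assume also the two conditions on weak limits in (A1) and (A2) below. We prove the following.

* A self-damped version of Algorithm 1, which restarts only finitely often, converges in finite dimension for every $\mu\in(0,1)$ and $\alpha\in[0,1)$. The Lyapunov functions need not be convex, and no lower bound on the curvature of their level sets is required (Theorem 3.5(ii)).
* The same algorithm converges weakly in any Hilbert space, with square-summable residuals, if one Lyapunov function is strongly pseudoconvex on bounded sets (Theorem 3.5(i)).
* Algorithm 1 itself converges weakly if the Lyapunov functions are convex with condition number $K$ and the parameters satisfy (3.9). The case $K=1$ contains the theorem of [4], with weak continuity counted as above (Theorem 3.7).

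The first two results cover a class of nonconvex–nonconcave games, including one that violates the weak Minty condition for every $\rho$.

Section 2 contains the definitions and auxiliary lemmas. Section 3 presents the algorithm and the convergence proofs. Section 4 gives applications and two counterexamples that delimit the hypotheses.

## 2. Preliminaries

Throughout, $A$ is Lipschitz on bounded subsets of $H$. Weak and strong convergence are written $\rightharpoonup$ and $\to$. Recall that $z=P_Cx$ if and only if $z\in C$ and $x-z\in N_C(z)$. For a differentiable function $V$, put
$$D_V(x,y)=V(x)-V(y)-\langle\nabla V(y),x-y\rangle.$$
If $\nabla V$ is $M$-Lipschitz on the segment $[x,y]$, then $D_V(x,y)\le\frac M2\|x-y\|^2$. The operator $A$ is pseudo-monotone on a set if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$ in that set.

**Definition 2.1.** A Fréchet differentiable $V:H\to\mathbb R$ is a *Lyapunov function* of the VIP if it satisfies (1.3) and:

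(V1) $\nabla V$ is Lipschitz on bounded sets, and the sublevel sets of $V$ are bounded;

(V2) $V$ is strictly pseudoconvex, that is, $V(y+v)>V(y)$ whenever $v\ne0$ and $\langle\nabla V(y),v\rangle\ge0$.

Such a function is called

(i) *strong* if, for every bounded set $B$, there is $\beta>0$ such that $V(y+v)-V(y)\ge\beta\|v\|^2$ whenever $y,y+v\in B$ and $\langle\nabla V(y),v\rangle\ge0$;

(ii) *$K$-conditioned* if there is $\beta>0$ such that $\beta\|x-y\|^2\le D_V(x,y)\le K\beta\|x-y\|^2$ for all $x,y\in H$.

A Lyapunov function is bounded below by (V1) and has at most one minimizer by (V2). Strict convexity implies (V2), and strong convexity on bounded sets implies (i). Our assumptions are the following.

**(A1)** $\Omega\ne\emptyset$, and each $p\in\Omega$ minimizes a Lyapunov function $V_p$. The differences $V_p-V_q$, for $p,q\in\Omega$, are sequentially weakly continuous.

**(A2)** If $y_k\in C$, $y_k\rightharpoonup z$, $u_k\in Ty_k$ and $u_k\to0$, then $z\in\Omega$.

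In finite dimension, (A2) and the condition on $V_p-V_q$ hold automatically. Condition (A2) also holds if $C=H$ and $A$ is sequentially weakly continuous.

**Lemma 2.2.** *Let $A$ be pseudo-monotone on $C$ and $\Omega\neq\emptyset$. Then (A1) holds with the $1$-conditioned functions $V_p=\|\cdot-p\|^2$. Moreover, (A2) holds in each of the following cases:*

(a) *$A$ is sequentially weakly continuous;*

(b) *$A$ is pseudo-monotone on $H$ and $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous.*

*Proof.* For $p\in\Omega$, $y\in C$ and $\xi\in N_C(y)$, both $\langle Ay,y-p\rangle$ and $\langle\xi,y-p\rangle$ are nonnegative. Since $V_p-V_q$ is continuous and affine, (A1) follows.

Let $y_k,u_k,z$ be as in (A2). Then $z\in C$, and for every $x\in C$,
$$\langle Ay_k,x-y_k\rangle\ge\langle u_k,x-y_k\rangle\to0.\tag{2.1}$$
Fix $x\in C$ and put $x^s=z+s(x-z)$ for $0<s\le1$. If $\langle Ax^s,x^s-z\rangle\ge0$ for all small $s$, then dividing by $s$ and letting $s\to0$ gives $\langle Az,x-z\rangle\ge0$.

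(a) Along a subsequence, $\langle Ay_k,z-y_k\rangle\to\eta\ge0$. Hence
$$\langle Ay_k,x^s-y_k\rangle\to s\langle Az,x-z\rangle+\eta.$$
If $\eta=0$, then (2.1) gives $\langle Az,x-z\rangle\ge0$. If $\eta>0$, the limit is positive for small $s$. Then $\langle Ax^s,x^s-y_k\rangle\ge0$ for large $k$, and so $\langle Ax^s,x^s-z\rangle\ge0$.

(b) We follow [5]. We may assume $Az\ne0$, so that $\liminf\|Ay_k\|>0$. The points
$$b_k=x^s+|\langle u_k,x^s-y_k\rangle|\,\frac{Ay_k}{\|Ay_k\|^2}$$
tend to $x^s$ and satisfy $\langle Ay_k,b_k-y_k\rangle\ge0$. Thus $\langle Ab_k,b_k-y_k\rangle\ge0$, and in the limit $\langle Ax^s,x^s-z\rangle\ge0$. □

The next two lemmas are variants of results of Alvarez and Attouch [16] and of Opial [17].

**Lemma 2.3.** *Let $\delta_n=f_n-f_{n-1}$ for real numbers $f_n$. Suppose that*
$$\delta_{n+1}\le a_n\delta_n-G_n+\varepsilon_n\qquad(N\le n\le k),$$
*where $0\le a_n\le\alpha<1$ and $G_n,\varepsilon_n\ge0$. Then*
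$$\sum_{n=N}^k[\delta_{n+1}]_+\le\frac1{1-\alpha}\Big([\delta_N]_++\sum_{n=N}^k\varepsilon_n\Big).$$
*If the hypothesis holds for all $k$, $\{f_n\}$ is bounded below and $\sum\varepsilon_n<\infty$, then $\{f_n\}$ converges and $\sum G_n<\infty$.*

*Proof.* For the first claim, sum the inequalities $[\delta_{n+1}]_+\le\alpha[\delta_n]_++\varepsilon_n$. In the second situation, the first claim and the lower bound give $\sum|\delta_n|<\infty$. Finally, $G_n\le|\delta_n|+|\delta_{n+1}|+\varepsilon_n$. □

**Lemma 2.4.** *Assume (A1). Let $\{x_n\}$ be bounded, let its weak cluster points lie in $\Omega$, and let $\{V_p(x_n)\}$ converge for each $p\in\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* If $p$ and $q$ are weak cluster points, then $V_p-V_q$ has the same value at both. That is,
$$[V_p(q)-V_p(p)]+[V_q(p)-V_q(q)]=0.$$
Both brackets are positive unless $p=q$. □

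## 3. Main Results

We multiply the inertia, the first trial step and the tolerance of Algorithm 1 by a common factor $\theta_n$ computed from past residuals. A restart keeps the iterates bounded. Accumulating squared residuals is familiar from adaptive mirror-prox methods [18], and the restart is the expanding truncation of Chen and Zhu [19].

**Algorithm 2**

**Initialization:** Fix $\gamma,R_1>0$, $l,\mu\in(0,1)$, $\alpha\in[0,1)$, any $\{\alpha_n\}\subset[0,\alpha]$, and $x_0,x_1\in H$. Put $d_1=x_1-x_0$ and $S_1=1$.

**Step 1.** Put $\theta_n=S_n^{-2}$ and $w_n=x_n+\theta_n\alpha_nd_n$.

**Step 2.** Take the largest $\lambda_n\in\{\theta_n\gamma l^j:j\ge0\}$ for which $y_n=P_C(w_n-\lambda_nAw_n)$ satisfies
$$\lambda_n\|Aw_n-Ay_n\|\le\theta_n\mu\|w_n-y_n\|.\tag{3.1}$$

**Step 3.** Stop if $w_n=y_n$. Otherwise put $z_n=y_n-\lambda_n(Ay_n-Aw_n)$.

**Step 4.** If $\|z_n-x_1\|\le R_n$, put
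$$x_{n+1}=z_n,\quad d_{n+1}=z_n-x_n,\quad S_{n+1}=S_n+\|w_n-y_n\|^2,\quad R_{n+1}=R_n.$$
Otherwise *restart*: put $x_{n+1}=x_1$, $d_{n+1}=0$, $S_{n+1}=S_n+1$ and $R_{n+1}=2R_n$. Increase $n$ by one and go to Step 1.

Algorithm 1 is the same scheme with $\theta_n\equiv1$ and no restarts. If either algorithm stops, then $y_n\in\Omega$, so we consider infinite runs only. For both algorithms we write
$$r_n=w_n-y_n,\qquad e_n=\lambda_n(Ay_n-Aw_n),\qquad v_n=r_n+e_n=w_n-z_n.$$
At an iteration without a restart, $d_{n+1}=\theta_n\alpha_nd_n-v_n$.

**Lemma 3.1.** *In both algorithms the line search is finite, and*
$$v_n/\lambda_n\in Ty_n,\qquad\|e_n\|\le\theta_n\mu\|r_n\|,\qquad(1-\mu)\|r_n\|\le\|v_n\|\le(1+\mu)\|r_n\|.\tag{3.2}$$
*If $w_n$ lies in a given bounded set, then $y_n$ and $z_n$ lie in a bounded set and $c_0\theta_n\le\lambda_n\le\gamma\theta_n$. That set and the constant $c_0>0$ do not depend on $n$.*

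*Proof.* Every trial point is within $\gamma\|Aw_n\|$ of $P_Cw_n$. Hence $w_n$ and the trial points lie in a bounded set, on which $A$ is $L$-Lipschitz for some $L>0$. Any trial step not exceeding $\theta_n\mu/L$ is accepted, so $c_0=\min\{\gamma,\mu l/L\}$ works. The inclusion in (3.2) follows from $w_n-\lambda_nAw_n-y_n\in N_C(y_n)$. The remaining claims follow from (3.1). □

For a Lyapunov function $V$, (1.3), (3.2) and (V2) give
$$\langle\nabla V(y_n),v_n\rangle\ge0,\qquad G_n:=V(y_n+v_n)-V(y_n)\ge0.\tag{3.3}$$

**Lemma 3.2.** *Let $V$ be a Lyapunov function. Suppose that $\nabla V$ is $M$-Lipschitz on a ball containing $x_n$, $x_n-d_n$, $w_n$, $y_n$, $z_n$ and $y_n+v_n$. Then*
$$V(z_n)-V(x_n)\le\theta_n\alpha_n\big(V(x_n)-V(x_n-d_n)\big)-G_n+\varepsilon_n,\tag{3.4}$$
*where $\varepsilon_n=M\theta_n(2\|r_n\|^2+\|d_n\|^2)$.*

*Proof.* Since $y_n=z_n+e_n$ and $y_n+v_n=w_n+e_n$,
$$\begin{aligned}V(z_n)-V(w_n)+G_n&=\int_0^1\langle\nabla V(w_n+se_n)-\nabla V(z_n+se_n),e_n\rangle\,ds\\&\le M\|v_n\|\|e_n\|\le2M\theta_n\|r_n\|^2.\end{aligned}$$
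With $a=\theta_n\alpha_n$, we also have the identity
$$V(w_n)-V(x_n)-a\big(V(x_n)-V(x_n-d_n)\big)=D_V(w_n,x_n)+aD_V(x_n-d_n,x_n).\tag{3.5}$$
Its right side is at most $\frac M2(a^2+a)\|d_n\|^2\le M\theta_n\|d_n\|^2$. Adding the two estimates gives (3.4). □

**Lemma 3.3.** *Suppose that the VIP has a Lyapunov function. Then Algorithm 2 restarts finitely often and $\{x_n\}$ is bounded. For every Lyapunov function $V$, the sequence $\{V(x_n)\}$ converges and $\sum G_n<\infty$.*

*Proof.* Fix a Lyapunov function $V$ and a bounded set $B$. Suppose that $x_n,x_n-d_n\in B$ for $N\le n\le k$, and that no restart occurs at iterations $N,\dots,k-1$. By Lemma 3.1, for these $n$ the points in Lemma 3.2 lie in a ball determined by $B$. In particular $M$ can be fixed, and $\|r_n\|\le b$ with $b$ independent of $N$ and $k$. Since $S_n\ge1$,
$$\theta_n\|r_n\|^2\le(1+b^2)\Big(\frac1{S_n}-\frac1{S_n+\|r_n\|^2}\Big).$$
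Therefore $\sum_{n=N}^k\theta_n\|r_n\|^2\le(1+b^2)/S_N$.

For $N\le n<k$ we have $\|d_{n+1}\|\le\alpha\|d_n\|+2\|r_n\|$ and $\theta_{n+1}\le\theta_n$. Hence
$$\theta_{n+1}\|d_{n+1}\|^2\le\alpha\theta_n\|d_n\|^2+\frac4{1-\alpha}\theta_n\|r_n\|^2.$$
Also $\theta_N\|d_N\|^2\le(\operatorname{diam}B)^2/S_N$. Summing, we obtain a constant $c_B$, independent of $N$ and $k$, with
$$\sum_{n=N}^k\varepsilon_n\le\frac{c_B}{S_N}.\tag{3.6}$$

Assume that there are infinitely many restarts. Then $S_n\to\infty$ and $R_n\to\infty$. Take $B=\{V\le V(x_1)+1\}$. Choose an index $N$ immediately after a restart with $S_N\ge c_B/(1-\alpha)$ and $R_N\ge\operatorname{diam}B$. Since $x_N=x_1$ and $d_N=0$, the supposition of the first paragraph holds for $k=N$.

If it holds for some $k$, then (3.4), (3.6) and Lemma 2.3 give $V(z_k)\le V(x_1)+1$. Thus $z_k\in B$, iteration $k$ is not a restart, and the supposition holds for $k+1$. By induction there is no further restart, a contradiction.

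Hence $\{R_n\}$ is eventually constant and $\{x_n\}$ is bounded. Now take for $B$ a ball containing all $x_n$, and let $N$ be beyond the last restart. Then (3.6) gives $\sum\varepsilon_n<\infty$, and Lemma 2.3 gives the remaining claims. □

If $V$ is not strong, $G_n$ can be much smaller than $\|v_n\|^2$. The next proof therefore estimates $G_n$ over blocks of iterations. Away from $\Omega$, the normal to the level sets of $V$ must turn by a fixed angle in each block, and this turning is controlled by the numbers $G_n$.

**Lemma 3.4.** *Suppose that $\dim H<\infty$, that the VIP has a Lyapunov function $V$, and that $S_n\to\infty$ in Algorithm 2. Then some cluster point of $\{x_n\}$ belongs to $\Omega$.*

*Proof.* We consider indices beyond the last restart. The points $x_n,w_n,y_n,z_n$ are bounded, and $\theta_n$ decreases to $0$.

*Step 1: sizes of the steps.* Since $G_n\to0$, any cluster point $(y,v)$ of $\{(y_n,v_n)\}$ satisfies $\langle\nabla V(y),v\rangle\ge0$ and $V(y+v)=V(y)$. By (V2), $v=0$. Hence $v_n$, $r_n$, $d_n$ and $x_n-y_n$ tend to $0$. It follows that $e_n=o(\theta_n)$ and $\theta_{n+1}/\theta_n\to1$. Consequently $w_n-y_{n-1}=\theta_n\alpha_nd_n-e_{n-1}=o(\theta_n)$, and
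$$y_{n-1}=y_n+v_n+o(\theta_n).\tag{3.7}$$
Since $y_{n-1}\in C$,
$$\|r_n\|\le\|w_n-P_Cw_n\|+\lambda_n\|Aw_n\|\le\|w_n-y_{n-1}\|+\gamma\theta_n\|Aw_n\|=O(\theta_n).$$
Now $S_n\to\infty$ means that $\sum\|r_n\|^2=\infty$. Therefore
$$\sum\theta_n^2=\infty.\tag{3.8}$$

Let $\Lambda\subset C$ be the common set of cluster points of $\{x_n\}$ and $\{y_n\}$. It is compact, and $V$ is constant on it by Lemma 3.3. Assume, for a contradiction, that $\Lambda\cap\Omega=\emptyset$.

*Step 2: the iterates keep moving.* Put $b_n=P_C(y_n-Ay_n)$. The continuous function $\|y-P_C(y-Ay)\|$ has no zero on $\Lambda$. Hence there is $\eta>0$ such that, for large $n$,
$$\langle Ay_n,y_n-b_n\rangle\ge\|y_n-b_n\|^2\ge2\eta.$$
By uniform continuity there is $\delta>0$, independent of $n$, such that $\langle Ay,y-b_n\rangle\ge\eta$ whenever $\|y-y_n\|\le\delta$.

Fix $\tau>\sup_n\|y_n-b_n\|^2/(c_0\eta)$. Let $n'$ be the least index with $\sum_{k=n+1}^{n'}\theta_k\ge\tau$. It exists by (3.8), and this sum is at most $\tau+1$. We claim that for every large $n$ there is $k\in(n,n']$ with $\|y_k-y_n\|>\delta$.

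Otherwise, by (3.2) and $b_n\in C$, every $k\in(n,n']$ satisfies
$$\langle v_k,y_k-b_n\rangle\ge\lambda_k\langle Ay_k,y_k-b_n\rangle\ge c_0\eta\theta_k.$$
For large $n$, (3.7) then gives
$$\|y_{k-1}-b_n\|^2-\|y_k-b_n\|^2\ge2\langle y_{k-1}-y_k,y_k-b_n\rangle\ge c_0\eta\theta_k.$$
Summing over $k$ yields $\|y_n-b_n\|^2\ge c_0\eta\tau$, contrary to the choice of $\tau$. This proves the claim.

*Step 3: the normals turn.* By Step 2, $\Lambda$ has at least two points. For distinct $z,z'\in\Lambda$, the equality $V(z)=V(z')$ and (V2) imply
$$\langle\nabla V(z),z'-z\rangle<0<\langle\nabla V(z'),z'-z\rangle.$$
Thus $\nabla V$ has no zero on $\Lambda$, and $\nu=\nabla V/\|\nabla V\|$ is injective on $\Lambda$. On a neighborhood of $\Lambda$, $\|\nabla V\|$ is bounded away from zero and $\nu$ is Lipschitz. By compactness there is $\sigma>0$ such that $\|\nu(y_k)-\nu(y_n)\|\ge\sigma$ whenever $k,n$ are large and $\|y_k-y_n\|>\delta$. Step 2 now gives, for large $n$,
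$$\sum_{k=n+1}^{n'}\|\nu(y_k)-\nu(y_{k-1})\|\ge\sigma.$$

*Step 4: the turning is controlled by $G_k$.* Let $g_k$ be the component of $\nabla V(y_k+v_k)$ orthogonal to $\nabla V(y_k)$. Choose $M\ge\sup_k\|g_k\|$ so that $\nabla V$ is $M$-Lipschitz on the closed unit ball around every point $y_k+v_k$. By (3.3), $\langle\nabla V(y_k),v_k-g_k/M\rangle\ge0$. Hence (V2) and the Lipschitz bound give
$$V(y_k)\le V(y_k+v_k-g_k/M)\le V(y_k+v_k)-\frac{\|g_k\|^2}{2M}.$$
So $\|g_k\|^2\le2MG_k$.

For large $k$, the angle between $\nu(y_k)$ and $\nu(y_k+v_k)$ is acute, and its sine is $\|g_k\|/\|\nabla V(y_k+v_k)\|$. Together with (3.7), this gives a constant $c_1$ such that
$$\|\nu(y_k)-\nu(y_{k-1})\|\le c_1\sqrt{G_k}+o(\theta_k).$$
Sum over $k\in(n,n']$. The terms $o(\theta_k)$ contribute $o(1)$. By Step 3, the Cauchy–Schwarz inequality and $\theta_k\ge\theta_{n'}$, we have for large $n$
$$\frac{\sigma^2}{4c_1^2}\le\Big(\sum_{k=n+1}^{n'}\sqrt{G_k}\Big)^2\le\Big(\sum_{k=n+1}^{n'}\theta_k\Big)\Big(\sum_{k=n+1}^{n'}\frac{G_k}{\theta_k}\Big)\le\frac{\tau+1}{\theta_{n'}}\sum_{k=n+1}^{n'}G_k.$$
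Take $n_1$ large and put $n_{j+1}=n_j'$. With $c_2=\sigma^2/(4c_1^2(\tau+1))$, we obtain
$$\sum_{n_j<k\le n_{j+1}}G_k\ge c_2\theta_{n_{j+1}}\ge\frac{c_2}{\tau+1}\sum_{n_{j+1}<k\le n_{j+2}}\theta_k^2.$$
Summing over $j$ and using (3.8) gives $\sum G_k=\infty$. This contradicts Lemma 3.3. □

**Theorem 3.5.** *Let $A$ be Lipschitz on bounded sets, assume (A1) and (A2), and let $\{x_n\}$ be generated by Algorithm 2.*

(i) *If at least one $V_p$ is strong, then $\{x_n\}$ converges weakly to a point of $\Omega$. Moreover, $\inf\theta_n>0$ and $\sum\operatorname{dist}(0,Ty_n)^2<\infty$.*

(ii) *If $\dim H<\infty$, then $\{x_n\}$ converges to a point of $\Omega$, whether or not any $V_p$ is strong.*

*Proof.* By Lemma 3.3, there are finitely many restarts, $\{x_n\}$ is bounded, and $\{V_p(x_n)\}$ converges for each $p\in\Omega$.

Suppose first that $\{S_n\}$ is bounded. Then $\sum\|r_n\|^2<\infty$ and $\inf\theta_n>0$. Lemma 3.1 gives $\inf\lambda_n>0$ and $\sum\|v_n/\lambda_n\|^2<\infty$, where $v_n/\lambda_n\in Ty_n$. Also $d_n\to0$, so $x_n-y_n\to0$. By (A2), all weak cluster points of $\{x_n\}$ lie in $\Omega$. Lemma 2.4 gives weak convergence.

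In case (i), the strong Lyapunov function satisfies $G_n\ge\beta(1-\mu)^2\|r_n\|^2$ for some $\beta>0$. Since $\sum G_n<\infty$, the sequence $\{S_n\}$ is bounded, and (i) follows.

In case (ii), it remains to consider $S_n\to\infty$. Lemma 3.4 provides a cluster point $p\in\Omega$. The limit of $V_p(x_n)$ is then $V_p(p)=\min V_p$. Every cluster point therefore minimizes $V_p$ and equals $p$. □

When a bound on the condition number is available, damping and restarts are unnecessary. The condition on the parameters of Algorithm 1 is
$$K\mu^2<1,\qquad K\Big(\mu^2+(1+\mu)^2\frac{\alpha(1+\alpha)}{(1-\alpha)^2}\Big)\le1.\tag{3.9}$$
The weights $t_n$ below are those of Attouch and Cabot [20], and the expansion of $\|v_n\|^2$ is the one used in [8].

**Lemma 3.6.** *Let $V$ be a $K$-conditioned Lyapunov function, and let (3.9) hold. Then the sequence $\{x_n\}$ of Algorithm 1 is bounded, $d_n=x_n-x_{n-1}\to0$, and $\{V(x_n)\}$ converges.*

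*Proof.* Normalize $V$ so that $V\ge0$ and $K^{-1}\|x-y\|^2\le D_V(x,y)\le\|x-y\|^2$. Put
$$\kappa=\frac{K^{-1}-\mu^2}{(1+\mu)^2}\in(0,1).$$
The second inequality in (3.9) reads $\alpha(1+\alpha)\le\kappa(1-\alpha)^2$. If $\alpha=0$ we may increase it slightly, so assume $\alpha>0$. By (3.2) and (3.3),
$$V(x_{n+1})-V(w_n)=D_V(x_{n+1},y_n)-D_V(w_n,y_n)-\langle\nabla V(y_n),v_n\rangle\le-\kappa\|v_n\|^2.$$
Write $f_n=V(x_n)$ and $\delta_n=f_n-f_{n-1}$. Adding (3.5), we get
$$\delta_{n+1}-\alpha_n\delta_n\le\alpha_n(1+\alpha_n)\|d_n\|^2-\kappa\|v_n\|^2.\tag{3.10}$$
Since $v_n=\alpha_nd_n-d_{n+1}$,
$$\|v_n\|^2=(1-\alpha_n)\|d_{n+1}\|^2-\alpha_n(1-\alpha_n)\|d_n\|^2+\alpha_n\|d_{n+1}-d_n\|^2.$$

Let $t_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots$. Then $1\le t_n\le(1-\alpha)^{-1}$ and $\alpha_nt_{n+1}=t_n-1\le\alpha t_n$. Because $\kappa<1$,
$$\alpha_nt_{n+1}\big(1+\alpha_n+\kappa(1-\alpha_n)\big)\le\alpha t_n\big(1+\alpha+\kappa(1-\alpha)\big)\le\kappa(1-\alpha)t_n.$$
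Define $E_n=f_n+(t_n-1)\delta_n+\kappa(1-\alpha)t_n\|d_n\|^2$. Multiplying (3.10) by $t_{n+1}$ and using the last two displays gives
$$E_{n+1}\le E_n-\kappa\big[(\alpha-\alpha_n)\|d_{n+1}\|^2+\alpha_n\|d_{n+1}-d_n\|^2\big].\tag{3.11}$$
Now $E_1\ge E_n\ge t_n(f_n-\alpha f_{n-1})$, so $f_n\le\alpha f_{n-1}+|E_1|$. Thus $\{f_n\}$ and $\{x_n\}$ are bounded, and $\{E_n\}$ converges. As $\alpha>0$, (3.11) implies
$$m_n:=\min\{\|d_n\|,\|d_n-d_{n-1}\|\}\to0.$$

Suppose that $\|d_n\|\ge\varepsilon>0$ for infinitely many $n$. Given an integer $J\ge1$, choose such an $n$ with $m_{n-j}<\varepsilon/(2J)$ for $0\le j<J$. By induction, $\|d_{n-j}-d_n\|\le j\varepsilon/(2J)$ for $0\le j\le J$. Indeed, the bound for $j<J$ gives $\|d_{n-j}\|\ge\varepsilon/2>m_{n-j}$, so $\|d_{n-j}-d_{n-j-1}\|=m_{n-j}$. It follows that $\|x_n-x_{n-J}\|\ge J\varepsilon/2$, which contradicts boundedness for large $J$.

Hence $d_n\to0$. Then $\delta_n\to0$ and $E_n-f_n\to0$, so $\{f_n\}$ converges. □

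**Theorem 3.7.** *Let $A$ be Lipschitz on bounded sets. Assume (A1) with $K$-conditioned functions $V_p$, and assume (A2). If (3.9) holds, then for every sequence $\{\alpha_n\}\subset[0,\alpha]$, the iterates of Algorithm 1 converge weakly to a point of $\Omega$.*

*Proof.* By Lemma 3.6, $\{x_n\}$ is bounded, each $\{V_p(x_n)\}$ converges, and $d_n\to0$. Hence $v_n\to0$. Lemma 3.1 then gives $x_n-y_n\to0$ and $v_n/\lambda_n\to0$. Apply (A2) and Lemma 2.4. □

**Remark 3.8.** For $K=1$, $\mu=1/3$ and $\alpha=\sqrt5-2$, the second inequality in (3.9) is the equality $\frac19+\frac{16}9\cdot\frac12=1$. By Lemma 2.2(a), Theorem 3.7 therefore contains [4, Theorem 3.5] for sequentially weakly continuous $A$, over its whole parameter range. Pseudo-monotonicity is then needed only on $C$, and $\{\alpha_n\}$ need not be monotone.

## 4. Examples

The first three examples exhibit problems covered by our theorems that lie outside the pseudo-monotone class. The last two show that the bound $K\mu^2<1$ and condition (V2) cannot be dropped.

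**Example 4.1** (hidden pseudo-monotonicity). Let $C\subset\mathbb R^m$ be a product of closed intervals, possibly unbounded. Let $\chi(\xi)=(\chi_i(\xi_i))_i$, where $\chi_i\in C^2(\mathbb R)$ and $\chi_i'$ is positive and log-concave. The logistic function, $\tanh$ and $\exp$ all qualify. Let $B:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz and pseudo-monotone on $\chi(C)$. Put
$$A_i(\xi)=\chi_i'(\xi_i)B_i(\chi(\xi)),$$
and assume $\Omega\ne\emptyset$. Such operators arise when the strategies of a game are parametrized by $\chi$. For $p\in\Omega$, set
$$V_p(\xi)=\sum_i\int_{p_i}^{\xi_i}\psi_i(s)\,ds,\qquad\psi_i(s)=\frac{\chi_i(s)-\chi_i(p_i)}{\chi_i'(s)}.$$
This function comes from the continuous-time analysis in [21]. The discrete method of [22] treats related games with a preconditioner built from $\chi$.

Since $C$ is a box and each $\chi_i$ is increasing, $\chi(p)$ solves the variational inequality for $B$ on $\chi(C)$. Hence, for $\xi\in C$,
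$$\langle A\xi,\nabla V_p(\xi)\rangle=\langle B\chi(\xi),\chi(\xi)-\chi(p)\rangle\ge0.$$
Also $\zeta_i\psi_i(\xi_i)\ge0$ for $\zeta\in N_C(\xi)$. Thus (1.3) holds.

With $\ell=\log\chi_i'$, we have $\psi_i(s)=\int_{p_i}^se^{\ell(t)-\ell(s)}dt$ and $\psi_i'=1-\ell'\psi_i$. If $\ell'(s)(s-p_i)\le0$, then $\psi_i'(s)\ge1$. Otherwise the inequality $\ell(t)-\ell(s)\le\ell'(s)(t-s)$ gives $\psi_i'(s)\ge e^{-\ell'(s)(s-p_i)}>0$. So $V_p$ is a strong Lyapunov function with minimizer $p$. By Theorem 3.5(i), Algorithm 2 converges, with steps bounded away from zero and without access to $\chi$ or $B$.

For instance, the game $\min_{\xi_1}\max_{\xi_2}\tanh\xi_1\tanh\xi_2$ on $\mathbb R^2$ has
$$A\xi=\Big(\frac{\tanh\xi_2}{\cosh^2\xi_1},\,-\frac{\tanh\xi_1}{\cosh^2\xi_2}\Big),\qquad\Omega=\{0\}.$$
At $\xi=(s+1,s)$ with $s\to\infty$, we have $\langle A\xi,\xi\rangle\sim-4(1-e^{-2})se^{-2s}$ and $\|A\xi\|^2=O(e^{-4s})$. The weak Minty condition therefore fails for every $\rho\ge0$.

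**Example 4.2** (degenerate curvature). Let $C=\mathbb R^2$ and $A\xi=(\xi_2^3,-\xi_1^3)$. Then $\Omega=\{0\}$, and $\xi_1^4+\xi_2^4$ is a Lyapunov function with equality in (1.3). Theorem 3.5(ii) applies.

Part (i) does not apply. Any Lyapunov function $V$ is constant on the periodic orbits $\xi_1^4+\xi_2^4=\text{const}$ of $\dot\xi=-A\xi$. Thus $\langle\nabla V(1,0),(0,s)\rangle=0$ and $V(1,s)-V(1,0)=O(s^4)$, so $V$ is not strong.

**Example 4.3** (Hilbert spaces). Let $C=H$ and $A=B\circ\nabla h$, with $\Omega\ne\emptyset$. Suppose that $B$ is Lipschitz and pseudo-monotone, that $h$ satisfies the two inequalities of Definition 2.1(ii), and that $B$ and $\nabla h$ are sequentially weakly continuous. On $\ell^2$ one can take $h(\xi)=\sum_i\varphi(\xi_i)$ with $\varphi(0)=\varphi'(0)=0$ and $1\le\varphi''\le K$.

For $p\in\Omega$ we have $B\nabla h(p)=0$, so $\langle Ay,\nabla h(y)-\nabla h(p)\rangle\ge0$ for all $y$. Hence the functions $V_p=D_h(\cdot,p)$ are $K$-conditioned Lyapunov functions with affine differences. Theorem 3.5(i) applies, and so does Theorem 3.7 under (3.9). Already the planar instance $A\xi=(K\xi_2,-\xi_1)$ violates (1.2) for every $K>1$.

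**Example 4.4** (sharpness of $K\mu^2<1$). Let $K>1$, $K^{-1/2}\le\mu<1$ and $\alpha_n\equiv0$. Identify $C=\mathbb R^2$ with $\mathbb C$ through $\zeta=\xi_1+i\sqrt K\xi_2$, keeping the Euclidean norm of $\xi$. Define $A0=0$ and
$$\gamma A\zeta=\big((1-i)s-2i(1-s)\big)\zeta,\qquad s=\cos^2(\arg\zeta-\pi/4).$$
This map is odd, positively homogeneous and smooth away from $0$, hence Lipschitz. The factor in parentheses is nonzero and has nonnegative real part. So $\Omega=\{0\}$, and $|\zeta|^2$ is a $K$-conditioned Lyapunov function.

At $w=1+i$ we have $\gamma Aw=2$, so the first trial point is $y=-1+i$, where $\gamma Ay=2+2i$. Thus $\gamma\|Ay-Aw\|=2/\sqrt K\le\mu\|w-y\|$, and the trial is accepted. The next iterate is $w-\gamma Ay=-w$. Algorithm 1 therefore alternates between $w$ and $-w$.

Hence (3.9) is sharp for $\alpha=0$, and no fixed $\mu$ serves all $K$. Algorithm 2 converges on this problem by Theorem 3.5.

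**Example 4.5** (nonconvex sublevel sets). Let $V:\mathbb R^2\to\mathbb R$ be positively homogeneous of degree two, and smooth and positive away from $0$. Suppose that $\{V\le1\}$ is not convex. Then (V1) holds and $0$ is the only critical point. For given $\gamma,l,\mu$ and $\alpha_n\equiv0$, we construct a Lipschitz $A$ on $C=\mathbb R^2$ that satisfies (1.3) and has $\Omega=\{0\}$, but for which Algorithm 2 fails from every $x_1\ne0$.

Let $F$ be $\nabla V$ rotated by $\pi/2$. The functions
$$q=-\frac{\langle\nabla^2V\,F,F\rangle}{2V},\qquad\omega=\frac{2V}{\|\xi\|^2}$$
depend only on the polar angle $\vartheta$, and $\omega>0$ is the angular velocity of $F$. The curve $\{V=1\}$ has negative curvature somewhere, so $q>0$ somewhere. Choose a smooth periodic $\varphi(\vartheta)>0$ with $\int_0^{2\pi}q\varphi/\omega\,d\vartheta>0$. Then there are $c>0$ and a smooth periodic $\Psi$ such that
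$$q\varphi^2=c+\varphi\omega\Psi'.$$

Put $f=\varphi F$ and $A=-\varepsilon f$, with $A0=0$. Then (1.3) holds with equality. For small $\varepsilon>0$ the first trial step is always accepted, and $z_n=x_n+h_nf(x_n+h_nf(x_n))$ with $h_n=\varepsilon\gamma\theta_n$. Differentiating $\langle\nabla V,f\rangle=0$ along $f$ gives $\langle\nabla V,f'f\rangle=-\langle\nabla^2V\,f,f\rangle$. By Taylor's formula and homogeneity,
$$\log\frac{V(z_n)}{V(x_n)}=h_n^2q\varphi^2+O(h_n^3),\qquad\vartheta(z_n)-\vartheta(x_n)=h_n\varphi\omega+O(h_n^2),$$
uniformly in $x_n\neq0$. Since $c>0$, for small $\varepsilon$ we obtain
$$\log\frac{V(z_n)}{V(x_n)}\ge h_n\big(\Psi(\vartheta(z_n))-\Psi(\vartheta(x_n))\big).$$
The sequence $\{h_n\}$ is nonincreasing, and each restart returns to $x_1$. Summation by parts from the most recent restart, or from $n=1$, gives
$$V(x_n)\ge V(x_1)\exp(-2h_1\max|\Psi|)\quad\text{for all }n.$$
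The iterates thus stay away from the only solution.

**Remark 4.6.** We do not know whether Theorem 3.5(i) holds in infinite dimension without a strong Lyapunov function. We do not claim that (3.9) is sharp for $\alpha>0$, or that our hypotheses contain the weak Minty condition with $\rho>0$.
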